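# Periodic and Chaotic Jumps in Slowly Pulsed Continuous Attractor Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** During hippocampal replay, the represented location advances in jumps that are locked to the gamma rhythm, and continuous attractor neural networks reproduce such jumps. Locking, however, does not tell us in which cycles the jumps occur or how long they are. Here we study this question in the full field equation, for a slowly moving input delivered in periodic pulses. Our results hold when the pause between pulses is long and the input strength lies in a window around a critical value, exponentially narrow in the period. The behavior changes when inhibition is at one half of the largest value that permits a bump. Between one half and three quarters of that value, and up to 0.96 for short pulses, there are stable states that jump once every $n$ cycles, for each $n\ge3$. The edges of their parameter ranges follow the law $2\cos(\pi/n)$. Below one half, the limiting return map is chaotic on an explicit interval without any periodic window, and the jump sequences of the field have positive entropy.

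---

When a rat replays a path, the location decoded from its hippocampal activity dwells at one place and then moves abruptly to another. Pfeiffer and Foster found that these movements keep a fixed phase relation to the slow-gamma oscillation [1]. It is tempting to regard the rhythm as a clock that advances the representation by one step per cycle. Long or irregular steps would then have to come from noise, from irregular input, or from inhomogeneous connections.

Fung and Fukai showed that a homogeneous continuous attractor neural network (CANN) can follow a moving input discontinuously [2]. They used simulations and a one-bump reduction based on [3], and found the effect near the inhibition strength at which the bump ceases to exist. Nonuniform tracking also occurs in other neural fields [4,5], and pulsed moving inputs can switch a delay-coupled field between propagation speeds [6]. Chaos has been found numerically in fields with synaptic depression or adaptation [7,8]. Subharmonic and chaotic responses are familiar in forced excitable systems [9].

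To our knowledge, it has not been asked which sequences of jump lengths a plain CANN produces when both the rhythm and the motion of its input are perfectly regular. We answer this for a slowly moving input with widely separated pulses, near the strength at which a pulse first dislodges an existing bump. Each pulse then starts a long contest between the old bump and a new one, and the winner has not quite recovered when the next pulse arrives. We prove that this small deficit obeys an explicit one-dimensional map in the limit of long periods. Depending on the inhibition, the map yields either a staircase of periodic states or chaos. No Gaussian ansatz is imposed on the solutions.

We use the model of [2,3], measuring time in units of the neuronal time constant and distance in units of the coupling width. Let $J$ be the standard normal density, as in [3], and put
$$G_z(x)=e^{-(x-z)^2/4},\qquad G=G_0,\qquad \|u\|_2^2=(2\pi)^{-1/2}\int u^2\,dx .$$
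The activity obeys
$$\partial_tu=-u+\frac{\sqrt2\,J*u^2}{1+\kappa\|u\|_2^2}+\alpha\sum_{j\ge0}\chi(t-jT)\,G_{vt},\qquad \kappa=\frac k4 .\tag{1}$$
In the notation of [2], $k=\tilde k$ and $u=\tilde u/\sqrt2$. The input has speed $v$, period $T$ and strength $\alpha$. The pulse $\chi$ is any fixed continuous function of integral one that is positive on $(0,\delta)$ and zero elsewhere. We work in $H^1(\mathbb R)$, whose norm is written $\|\cdot\|$.

Let $0<k<1$ and $\lambda=\sqrt{1-k}$. Since $\sqrt2J*G^2=G$ and $\|G\|_2=1$, the profile $wG_z$ solves the input-free equation when
$$\dot w=f_0(w):=-w+\frac{w^2}{1+\kappa w^2}.$$
The positive equilibria are $w_\pm=2(1\pm\lambda)/k$, and $f_0'(w_\pm)=\mp\lambda$. Define
$$\beta=\begin{cases}1,&k>1/2,\\ \lambda,&k<1/2,\end{cases}\qquad \eta=\frac{\lambda}{1+\beta},\qquad \varepsilon=e^{-\eta T}.$$
Since $\eta<1/2$, we can fix exponents with $\max(\eta,0.45)<\mu_0<\mu<1/2$.

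With constants $\alpha_c,K,K'$ supplied by Theorem 1, we write the input strength and the return map as
$$\alpha=\alpha_c-K\varepsilon m,\qquad g(s)=\left(\frac{\beta}{|m-s|}\right)^{\beta}.\tag{2}$$
A state is *silent* if $\|u\|\le e^{-\mu_0T}$. It is a *bump with center $z$ and deficit $s$* if
$$\|u\|_2=w_+-K'\varepsilon s,\qquad \big\|u-\|u\|_2G_z\big\|\le e^{-\mu_0T}.$$
All limits are taken as $T\to\infty$ with $k$, $\chi$ and $v$ fixed. The letters $C$ and $c$ denote positive constants independent of $T$.

**Theorem 1 (one cycle).** *Let $k\in(0,1)$ with $k\ne1/2$. For every sufficiently small $v>0$ there are $\alpha_c,K,K'>0$ with the following property. Suppose that $u(0)$ is a bump with deficit $s$ and center $z\le-vT/2$. Then for large $T$, uniformly for $(m,s)$ in compact subsets of $\{s\neq m\}$:*

*(a) If $s<m$, the bump stays: $u(T)$ is a bump with deficit $g(s)+o(1)$ and center within $1/10$ of $z$.*

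*(b) If $s>m$ and $k<1/2$, the bump jumps: $u(T)$ is a bump with deficit $g(s)+o(1)$ and center within $1/10$ of $0$.*

*(c) If $s>m$ and $k>1/2$, then $u(T)$ is silent.*

By translation invariance the theorem applies in every cycle. If two successive bumps are created $n$ cycles apart, the jump between them has length $nvT+O(n)$.

**Theorem 2 (staircase).** *Let $1/2<k\le3/4$, or let $3/4<k\le0.96$ with $\delta$ sufficiently small. Let $v>0$ be sufficiently small. Fix $n\ge3$ and*
$$2\cos\frac{\pi}{n-1}<m<2\cos\frac\pi n .\tag{3}$$
*For all large $T$, Eq. (1) has an asymptotically stable solution with $u(x+nvT,t+nT)=u(x,t)$, and it attracts the solution that starts from $u=0$. In this solution a bump is created in one cycle, stays for $n-2$ cycles, and is extinguished in the next. Every jump has length $nvT$.*

**Theorem 3 (chaos).** *Let $0<k<1/2$, let $v>0$ be sufficiently small, and fix $m$ with $1-\lambda<m<1+\lambda$. There is $\Lambda>1$ such that the following hold.*

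*(a) The map $g$ expands a metric of finite total length on $(0,\infty)$ by a factor of at least $\Lambda$ at every $s\ne m$. In particular, it has no stable periodic orbit. The range of $m$ is sharp, since $g$ has an attracting fixed point when $|m-1|>\lambda$.*

*(b) Let $u(0)$ be a bump centered at $-vT$ whose deficit is random, with a fixed bounded density of compact support in $(0,\infty)$. There is $C$ such that, for every $n$ and every prescribed word of $n$ stays and jumps,*
$$\limsup_{T\to\infty}\ \Pr(\text{the first $n$ cycles follow this word})\le C\Lambda^{-n}.$$

*(c) For every sufficiently large fixed $T$, there is a subshift of positive topological entropy each of whose infinite stay/jump sequences is realized by a solution of Eq. (1). In particular, uncountably many aperiodic sequences of jump lengths occur.*

To see where the value $k=1/2$ comes from, we first consider two Gaussian profiles that interact only through inhibition. Their heights obey
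$$\dot w_1=-w_1+\frac{w_1^2}{B},\qquad \dot w_2=-w_2+\frac{w_2^2}{B}+\alpha\chi(t),\qquad B=1+\kappa(w_1^2+w_2^2).\tag{4}$$
Two-unit descriptions of competing bumps have been used before, for example in [10]. Without input, the sinks are $(0,0)$, $(w_+,0)$ and $(0,w_+)$. For $k<1/2$ there are also two equilibria on the positive diagonal, with heights $c_\pm=(1\pm\sqrt{1-2k})/k$. For $k>1/2$ there are none.

The saddle $S$ that decides the contest, its unstable eigenvalue $\Gamma$ and its unstable direction $E$ are as follows.

| | $S$ | $\Gamma$ | $E$ |
|---|---|---|---|
| $k>1/2$ | $(w_-,0)$ | $\lambda$ | $(1,0)$ |
| $k<1/2$ | $(c_+,c_+)$ | $1$ | $(1,-1)$ |

In both cases the other eigenvalue is negative and $\beta=\lambda/\Gamma$. We parametrize the two unstable branches by $h_\pm(t)=S\pm e^{\Gamma t}E+O(e^{2\Gamma t})$ as $t\to-\infty$.

**Lemma 1.** *(i) There is $\alpha_0>0$ for which the orbit of Eq. (4) from $(w_+,0)$ converges to $S$. Along it, $e^{-\Gamma t}\partial w/\partial w_1(0)$ and $-e^{-\Gamma t}\partial w/\partial\alpha$ converge to positive multiples of $E$.*

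*(ii) The branch $h_+$ converges to $(w_+,0)$, with $w_+-w_1\sim be^{-\lambda t}$ for some $b>0$. The branch $h_-$ converges to $(0,0)$ if $k>1/2$ and is the mirror image of $h_+$ if $k<1/2$.*

*(iii) Under the assumptions on $k$ and $\delta$ in Theorem 2, the solution of $\dot W=f_0(W)+\alpha_0\chi$ with $W(0)=0$ has $W(\delta)>w_-$.*

*Proof.* (i) After the pulse,
$$\frac d{dt}\Big(\frac1{w_2}-\frac1{w_1}\Big)=\frac1{w_2}-\frac1{w_1}.\tag{5}$$
Off the diagonal, the smaller height is therefore $O(e^{-t})$ and the larger tends to a zero of $f_0$. On the diagonal the dynamics is scalar. Hence every orbit converges.

Let $\alpha_0$ be the supremum of the strengths for which the orbit from $(w_+,0)$ returns to $(w_+,0)$. It is positive by stability. The difference $w_2-w_1$ solves a linear equation with nonnegative forcing, so once positive it remains positive. Since $w_2(\delta)\ge\alpha e^{-\delta}$ and $w_1\le w_+$, the supremum is finite. For the same reason, $w_2\le w_1$ at all times when $\alpha=\alpha_0$.

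The limit of this orbit is not a sink, because basins of sinks are open. For $k>1/2$ only $(w_-,0)$ remains. For $k<1/2$, the inequality $B\le1+2\kappa w_1^2$ keeps $w_1\ge c_+>\max(w_-,c_-)$, so the limit is $(c_+,c_+)$.

The convergence to $S$ is exponential, so $e^{-\Gamma t}\xi$ tends to a multiple of $E$ for every solution $\xi$ of the variational equation. The off-diagonal entries of the Jacobian are negative in the open quadrant. Both variations in the statement thus satisfy $\xi_1>0>\xi_2$ for $t\ge\delta$. If $k>1/2$, this gives $\dot\xi_1\ge(\lambda-Ce^{-ct})\xi_1$. If $k<1/2$, the orbit lies on the diagonal for $t\ge\delta$, and Eq. (5) shows that $\xi_1-\xi_2$ is a positive multiple of $w_1^2e^t$. In either case the limiting multiple is positive.

(ii) For $k>1/2$ the branches lie on the axis and the claim is immediate. For $k<1/2$, the branch $h_+$ remains in $\{w_1>w_2,\ w_1\ge c_+\}$ and so tends to $(w_+,0)$. The quantity $p=w_+-w_1>0$ decays exponentially and satisfies both $\dot p=-\lambda p+O(p^2+e^{-2t})$ and $\dot p\ge-\lambda p-Cp^2$. Hence $e^{\lambda t}p$ has a positive limit.

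(iii) Let $k\le3/4$, which is equivalent to $w_-\le1/k$. If $W(\delta)\le w_-$, then $w_2\le W\le w_-$ at all times. At $w_1=2/k$ we would have
$$B\le1+\kappa w_-^2+1/k=w_-+1/k\le w_1 .$$
So $w_1\ge2/k>w_-$ forever, contradicting (i).

For $3/4<k\le0.96$, consider the input-free orbit from $(w_+,w_-)$. Put $y=1/w_1$ and $r=w_2/w_1$. The ratio $r$ decreases from $(1-\lambda)/(1+\lambda)\le2/3$. While $w_-\le w_1\le w_+$,
$$-\frac{dy}{dr}=\frac{y^2-y+\kappa+\kappa r^2}{r(1-r)}\le\frac{\kappa r}{1-r}.$$
Thus $y$ increases by at most $0.24(\ln3-2/3)<0.2\le\lambda=1/w_--1/w_+$, and the orbit returns to $(w_+,0)$. So does the orbit from $(w_+,\alpha)$ for some $\alpha>w_-$. As $\delta\to0$, the effect of a pulse tends to the addition of $\alpha$ to $w_2$. For small $\delta$ this $\alpha$ is therefore at most $\alpha_0$, and it already lifts $W$ above $w_-$. ∎

To pass from Eq. (4) to the field, we use an intermediate system for $U=(u_1,u_2)$, in which each site has its own copy of the line:
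$$\partial_tu_i=-u_i+\frac{\sqrt2J*u_i^2}{1+\kappa\|u_1\|_2^2+\kappa\|u_2\|_2^2}+\mathbf 1_{i=2}\,\alpha\chi(t)G_{vt}.\tag{6}$$
For $v=0$, or without input, it reduces to Eq. (4) on the plane $(w_1G,w_2G)$. Because $\|J*(\phi\psi)\|\le C\int|\phi\psi|$, the vector fields of Eqs. (1) and (6) are smooth, with globally bounded first and second derivatives.

For centers at distance $D=z_2-z_1$, put $\Pi U=u_1(\cdot-z_1)+u_2(\cdot-z_2)$, with $z_2=0$ if the input is on. If $U$ solves Eq. (6), then $\Pi U$ solves Eq. (1) on $[0,T]$ up to a residual bounded by a constant times the *overlap* $\int|u_1(x-z_1)u_2(x-z_2)|\,dx$.

We also need a linear version of this statement. Let $\Sigma$ split a function into two recentered pieces by a fixed smooth step at the midpoint of $z_1$ and $z_2$. Then $\Pi\Sigma$ is the identity, and both operators are bounded independently of $D$. If $\Phi^L$ and $\hat\Phi^L$ are the input-free time-$L$ maps of Eqs. (1) and (6), then
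$$(\Phi^L)'(\Pi U)=\Pi\,(\hat\Phi^L)'(U)\,\Sigma+o(1)\qquad(D\to\infty)\tag{7}$$
in operator norm, for fixed $L$ and uniformly for $U$ in compact sets.

To see this, note that $\phi\mapsto J*(u_i\phi)$ is compact and depends continuously on $u_i$. For $\|\phi\|\le1$, the $i$th component of the linearized solution is therefore $e^{-t}(\Sigma\phi)_i$ plus a function in a fixed compact set. Its overlap with the other component of $U$ tends to zero uniformly. So does the residual in the linearized field equation, and Gronwall's inequality gives Eq. (7).

Distortions of a bump are governed by the compact operator $Q\phi=\sqrt2J*(G\phi)$. For a polynomial $P$ and a standard normal variable $Z$,
$$Q(PG)(x)=G(x)\,\mathbb E\,P\big(x/2+Z/\sqrt2\big).$$
This operator is self-adjoint on $L^2(G\,dx)\supset H^1$, in which the functions $PG$ are dense. Its nonzero spectrum thus consists of the simple eigenvalues $2^{-j}$, $j\ge0$, as in the mode analysis of [3]. The first two eigenfunctions are $G$ and $G'$. With $P_0$ and $P_1$ their spectral projections,
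$$e^{2\Theta Q}=e^{2\Theta}P_0+e^{\Theta}P_1+O(e^{\Theta/2})\tag{8}$$
for $\Theta$ bounded below. The next lemma shows that distortions decay however unstable the heights may be.

**Lemma 2.** *Fix $H>1/\kappa$. There is $d_0>0$ such that the following holds for large $T$. Suppose that at a time $t_0\in[\delta,T]$ a solution of Eq. (1) is within $d\le d_0$ of $w_1G_{z_1}+w_2G_{z_2}$, where $w\in[-1,H]^2$ and $z_2-z_1\ge vT/3$. Put $e(t)=(d+e^{-T})e^{-\mu(t-t_0)}$. Then on $[t_0,T]$,*
$$u(t)=w_1(t)G_{z_1'}+w_2(t)G_{z_2'}+O(e(t)),\qquad z_i'=z_i+O(e(t_0)),$$
*where $w(t)$ starts at $w$ and solves the input-free Eq. (4) up to an error $O(e(t))$. Neither $d_0$ nor the implied constants depend on $v$.*

*Proof.* Follow the exact planar orbit from $w$ for a time $L\ge1$, and put $\Theta_i=\int_0^Lw_i/B\,dt$. Then $w_i(L)=w_i(0)e^{\Theta_i-L}$. Modulo multiples of $G$, the linearization of Eq. (6) acts on site $i$ as $e^{-L}e^{2\Theta_iQ}$. There are two cases.

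- If $w_i(0)\le1/2$, then $|\Theta_i|\le1$, and this operator is $O(e^{-L})$.
- If $w_i(0)>1/2$, then $e^{\Theta_i}\le2He^L$. By Eq. (8), the operator is $O(e^{-L/2})$ modulo $G$ and $G'$.

The constants here do not depend on $L$.

Now apply Eq. (7) and Taylor's formula to the true solution. Absorb the multiples of $G$ into the heights. In the second case, absorb the multiple of $G'$ into the center, which is possible because $w_i(L)\ge e^{-L}/2$. These corrections are $O_L(d)$. They keep the heights in $[-1,H]^2$, since the planar flow maps this box into its interior. The distance from the corrected profile is at most
$$\big(Ce^{-L/2}+o(1)+C_Ld\big)\,d+C_Le^{-D^2/8},$$
where the last term comes from the overlap of the two Gaussians.

Choose $L$ large, then $d_0$ small, then $T$ large, so that the bracket is at most $e^{-\mu L}$ and the last term is at most $e^{-2T}$. Iteration gives distances and corrections of size $O(e(t))$. Let $z_i'$ be the final centers, and define $w(t)$ by spreading each height correction linearly over its time step. ∎

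*Proof of Theorem 1.* We follow the solution to the saddle, past it, and into a sink.

*Step 1: the critical orbit.* The equilibria $(S_1G_{z_1},S_2G_{z_2})$ of Eq. (6) form a manifold, with one dimension for each nonzero $S_i$. At such a site $S_i/B=1$. The spectrum of the linearization therefore consists of the two planar eigenvalues, the point $-1$, and the numbers $2^{1-j}-1$, $j\ge1$, for each active site. Zero arises only from translations, and $\Gamma$ is the only unstable eigenvalue.

We use the center-stable manifold theorem for such a normally hyperbolic manifold of equilibria [11]. Near each equilibrium there is a locally invariant $C^1$ hypersurface whose orbits converge to equilibria at a uniform exponential rate. Its tangent vectors grow more slowly than $e^{\Gamma t}$.

By Lemma 1(i), at $v=0$ the orbits from $(w_+G,0)$ cross this hypersurface transversally as $\alpha$ passes $\alpha_0$. For small $v$, the implicit function theorem gives $\alpha_c(v)$ near $\alpha_0$ whose orbit $\bar U$ converges exponentially to some $\mathbf S=(S_1G,S_2G_\zeta)$. Put $\mathbf E=(E_1G,E_2G_\zeta)$.

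The linearization along $\bar U$ is an exponentially decaying perturbation of that at $\mathbf S$. Its propagator is thus $O(e^{\Gamma(t-t')})$. The derivatives of the orbit with respect to the initial height and to $-\alpha$, multiplied by $e^{-\Gamma t}$, converge to $\ell_1\mathbf E$ and $\ell_2\mathbf E$. This convergence is uniform in $v$, so $\ell_1,\ell_2>0$ for small $v$ by Lemma 1(i). Define $K'$, $K$ and $\ell$ by
$$K'(\beta K'\ell_1)^\beta=b,\qquad K\ell_2=K'\ell_1,\qquad \ell=K'\ell_1(m-s).\tag{9}$$

Let $U$ solve Eq. (6) with the strength in Eq. (2) and $U(0)=((w_+-K'\varepsilon s)G,0)$. Define $t_1$ by $\varepsilon e^{\Gamma t_1}=1/T$. By variation of constants, $U-\bar U$ equals its linear approximation up to $O(\varepsilon^2e^{2\Gamma t})$ on $[0,t_1]$. Hence
$$U(t)=\bar U(t)+O(\varepsilon e^{\Gamma t}),\qquad U(t_1)=\mathbf S+T^{-1}\ell\,\mathbf E+o(T^{-1}).\tag{10}$$

*Step 2: transfer to the field.* Take $z_1=z$ and $z_2=0$. We first show that the overlap of $U$ is $O(e^{-T})$ on $[0,t_1]$. The component $u_1$ is a bounded multiple of $G$, and $u_2\ge0$.

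The orbit $\bar U$ is precompact. By Eq. (10), for any $\gamma>0$ and large $T$ we therefore have $u_2\le\gamma$ outside a fixed interval. With $\psi(x)=e^{-2|x|/v}$, this gives
$$\partial_tu_2\le-u_2+\sqrt2\gamma\,J*u_2+C_\gamma\psi .$$
Since $J*\psi\le2e^{2/v^2}\psi$, the function $2C_\gamma\psi$ is a supersolution when $\gamma$ is small. Thus $u_2\le2C_\gamma\psi$, and $D\ge vT/2$ gives the bound on the overlap.

Fix $0<\sigma<\min(\mu_0-\eta,0.05)$. By Eq. (7), the derivative of $\Phi^L$ at $\Pi\mathbf S$ has norm at most $Ce^{\Gamma L}+o(1)$. For a large fixed $L$, the map $\Phi^L$ therefore has Lipschitz constant at most $e^{(\Gamma+\sigma)L}$ on a ball of fixed radius about $\Pi\mathbf S$. From a fixed time until $t_1$, the approximate solution $\Pi U$ lies in the ball of half that radius. Its initial error is at most $e^{-\mu_0T}$ and its residual is $O(e^{-T})$. Consequently
$$\|u(t)-\Pi U(t)\|\le Ce^{-\mu_0T+(\Gamma+\sigma)t}\qquad(0\le t\le t_1).\tag{11}$$
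At $t_1$ the right side is $o(T^{-1})$.

*Step 3: leaving the saddle.* At time $\delta$, the field is within $O(v)+o(1)$ of a sum of Gaussians centered at $z$ and $0$. For small $v$, Lemma 2 applies and moves the centers by less than $1/10$. It yields heights $w(t)$ that describe the field, and solve Eq. (4), up to $O(e^{-\mu t})$. Comparing peak values with Eqs. (10) and (11) gives
$$w(t_1)=S+T^{-1}\ell E+o(T^{-1}).$$

Define $t_*$ by $\varepsilon|\ell|e^{\Gamma t_*}=1$. Then $t_*=\eta T/\Gamma+O(1)\le T/2+O(1)$. Let $h$ be $h_+$ if $\ell>0$ and $h_-$ if $\ell<0$. At $t_1$, the heights differ from $h(t_1-t_*)$ by $o(T^{-1})$. Since $h-S$ is integrable at $-\infty$, Gronwall's inequality gives, for each fixed $M$,
$$w(t)=h(t-t_*)+o(1)\,e^{\Gamma(t-t_*)}\qquad(t_1\le t\le t_*+M).\tag{12}$$
In case (c), $h$ tends to the origin. Then $w(T)=O(e^{-(T-t_*)}+e^{-\mu T})$, so $u(T)=O(e^{-\mu T})$ is silent.

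*Step 4: recovery of the winner.* In the other cases, let $w_+-p$ be the height of the winner and $q$ that of the loser. Near the sink,
$$\dot p=-\lambda p+O(p^2+q^2+e^{-\mu t}),\qquad \dot q=-q+O(q^2+e^{-\mu t}).$$
The choice of $\varepsilon$ gives $e^{-\lambda(T-t_*)}=\varepsilon|\ell|^{-\beta}$. Since $\mu>\eta$, the function $e^{\lambda(t-t_*)}e^{-\mu t}$ is $O(e^{-cT})$ at both ends of $[t_*,T]$, and hence throughout.

It follows that $p$ and $q$ are $O(e^{-\lambda(t-t_*)})$. It also follows that $e^{\lambda(t-t_*)}p$ changes by $O(e^{-\lambda M})+o(1)$ on $[t_*+M,T]$. We use Eq. (12) and Lemma 1(ii), and let first $T$ and then $M$ tend to infinity. With Eq. (9), this gives
$$p(T)=(b+o(1))\,\varepsilon|\ell|^{-\beta}=K'\varepsilon\,(g(s)+o(1)).$$
Finally, $q(T)$ and the distortion are $O(e^{-\mu T})$, which is small compared with both $\varepsilon$ and $e^{-\mu_0T}$. This proves (a) and (b). ∎

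We now turn to stronger inhibition, where a successful challenge destroys both bumps. The branch $s<m$ of the return map is then the Möbius transformation $s\mapsto1/(m-s)$.

*Proof of Theorem 2.* Suppose that a cycle begins in a silent state. By Lemmas 1(iii) and 2, for small $v$ the pulse creates a bump whose height approaches $w_+$ exponentially. At time $T$ the height differs from $w_+$ by $O(Te^{-\lambda T}+Te^{-\mu T})=o(\varepsilon)$, so the deficit is $o(1)$.

Write $m=2\cos\vartheta$. Condition (3) says that $\pi/n<\vartheta<\pi/(n-1)$. The orbit of $s_0=0$ satisfies
$$s_j=\frac{\sin j\vartheta}{\sin(j+1)\vartheta},\qquad m-s_j=\frac{\sin(j+2)\vartheta}{\sin(j+1)\vartheta}.$$
Thus $s_j<m$ for $j\le n-3$, and $s_{n-2}>m$. By Theorem 1, the bump stays $n-2$ times and is then extinguished.

Let $\mathcal P$ be the evolution over $n$ cycles followed by translation back through $nvT$. We have shown that $\mathcal P$ maps the closed ball of silent states into its interior. It remains to prove that it is a contraction there. We estimate the solution $\phi$ of the linearized equation over each cycle, normalized by $\|\phi(0)\|=1$.

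In the creation cycle, the linearization differs from that at a stable bump by a term whose norm has bounded integral. The semigroup at a stable bump is bounded, so $\phi(T)=O(1)$.

In the other cycles $t_*=T/2+O(1)$, and we need a sharper description of the field. The component $u_2$ of $U$ is small after a fixed time, and hence is $O(e^{-t})$. Since $\lambda<1/\sqrt2$, we have $1+\lambda+\sigma<4\mu_0$. By Eq. (11), the field is then within $O(e^{-t})$ of a single Gaussian for $t\le T/4$.

Restart Lemma 2 at $T/4$ with $w_2=0$. For a fixed center $z'$ and a scalar height $w(t)$, the error $r(t)=\|u(t)-w(t)G_{z'}\|$ is $O(e^{-t})$ before $T/4$ and $O(e^{-T/4-\mu(t-T/4)})$ afterwards. As $(1+\mu)/2>\lambda$,
$$\int_0^Tr(t)\,e^{\lambda\min(t,T/2)}\,dt\le C.\tag{13}$$
The proof of Theorem 1 also gives
$$\int_0^{T/2}|w-w_-|\,dt+\int_{T/2}^T|w-w_\infty|\,dt\le C,$$
where $w_\infty=w_+$ in a staying cycle and $w_\infty=0$ in the last cycle. On each half of the cycle, the linearization is thus an integrable perturbation of that at an equilibrium. Hence $\|\phi(t)\|\le Ce^{\lambda\min(t,T/2)}$. In the last cycle we have the stronger bound $\|\phi(T)\|\le Ce^{\lambda T/2}e^{-T/2}$.

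For a staying cycle, translate $z'$ to zero and write $\phi=aG+\phi_\perp$ with $P_0\phi_\perp=0$. Then
$$\dot\phi_\perp=\Big(\frac{2w}{1+\kappa w^2}Q-1\Big)\phi_\perp+O(r\|\phi\|),\qquad \dot a=f_0'(w)\,a+O(\|\phi_\perp\|+r\|\phi\|).$$
The quantity $w/(1+\kappa w^2)$ equals one at both $w_-$ and $w_+$. By Eq. (8) the first equation has a bounded propagator, and Eq. (13) gives $\phi_\perp=O(1)$. On $[T/2,T]$ the second equation contracts at rate $\lambda$, which cancels the earlier growth. So $\phi(T)=O(1)$.

Multiplying over the $n$ cycles gives $\|\mathcal P'\|\le Ce^{-(1-\lambda)T/2}$ throughout the ball. For large $T$, the map $\mathcal P$ therefore has a fixed point that attracts all silent states, including $u=0$. ∎

For weaker inhibition one bump always survives, and both branches of $g$ are used. After an affine change of variable, $g$ belongs to the family $x\mapsto b-|x|^z$ with $z=-\lambda$. Cosenza and Alvarez-Llamoza located the ends of the chaotic range of this family and observed numerically that it contains no periodic windows [12]. We know of no earlier proof. The following lemma gives one for $1/2\le\lambda<1$. Its metric is suggested by the classical cross-ratio inequality for maps whose Schwarzian derivative has constant sign.

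**Lemma 3.** *Let $1/2\le\lambda<1$, $|m-1|<\lambda$ and $g(s)=(\lambda/|m-s|)^\lambda$. The function*
$$\rho(s)=\frac{s^{-(1+1/\lambda)/2}}{s+\lambda s^{-1/\lambda}-m}$$
*is positive and integrable on $(0,\infty)$, and $R(s)=\rho(g(s))|g'(s)|/\rho(s)$ satisfies $\inf_{s\ne m}R(s)>1$.*

*Proof.* Positivity follows from $s+\lambda s^{-1/\lambda}\ge1+\lambda$. Integrability follows from the orders $s^{(1/\lambda-1)/2}$ at zero and $s^{-(3+1/\lambda)/2}$ at infinity.

Put $s'=g(s)$, and write $s=\omega e^\theta$ and $s'=\omega e^{-\theta}$. We have $|m-s|=\lambda s'^{-1/\lambda}$ and $|g'(s)|=s'^{1+1/\lambda}$. Substitution gives
$$R=\frac{\lambda\sinh(\theta/\lambda)}{\sinh\theta}\quad(s<m),\qquad R=\frac{\lambda\cosh(\theta/\lambda)}{\cosh\theta-m/\omega}\quad(s>m).\tag{14}$$
If $s<m$, then $s'-s\ge1+\lambda-m>0$. Hence $\theta\ne0$ and $R>1$.

Let $s>m$. The denominator in Eq. (14) is positive because $\rho(s')>0$. Comparing Taylor coefficients gives
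$$\cosh\theta-\lambda\cosh(\theta/\lambda)\le(1-\lambda)(2-\cosh\theta)\le\frac{1-\lambda}{\cosh\theta}.$$
It thus suffices to show that $(m/\omega)\cosh\theta>1-\lambda$. If $\omega\le\cosh\theta$, this follows from $m>1-\lambda$. Otherwise, use $m=s-\lambda s'^{-1/\lambda}$ and put $y=\tanh\theta$ to obtain
$$\frac m\omega\cosh\theta>e^\theta\cosh\theta-\lambda\Big(\frac{e^\theta}{\cosh\theta}\Big)^{1/\lambda}=\frac1{1-y}-\lambda(1+y)^{1/\lambda}.$$
Convexity in the exponent $1/\lambda\in[1,2]$ gives $\lambda(1+y)^{1/\lambda}\le\lambda+y+(1-\lambda)y^2$. Also $1/(1-y)\ge1+y+y^2/2$. The right side is therefore at least $1-\lambda$, and $R>1$.

As $s$ tends to $0$, $m$ or $\infty$, we have $|\theta|\to\infty$, and Eq. (14) gives $R\to\infty$. So the infimum is attained and exceeds one. ∎

*Proof of Theorem 3.* (a) Here $\lambda>1/\sqrt2$, so Lemma 3 applies with $\Lambda=\inf R$. If $m>1+\lambda$, the equation $s+\lambda s^{-1/\lambda}=m$ has a root in $(0,1)$. If $m<1-\lambda$, the same is true of $s-\lambda s^{-1/\lambda}=m$. In each case the root is a fixed point with $|g'|=s^{1+1/\lambda}<1$.

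(b) Only finitely many deficits reach $m$ within $n$ iterations of $g$. For every other deficit, Theorem 1 shows that the field and the map produce the same word of length $n$ when $T$ is large. The deficits for which $g$ produces a given word form an interval on which $g^n$ is injective. Its $\rho$-length is at most $\Lambda^{-n}\int\rho$. Since $\rho$ is bounded below on the support of the density, the claim follows by bounded convergence.

(c) We first find a compact invariant set of positive entropy that avoids $0$, $m$ and $\infty$. In the arclength coordinate, $g$ extends continuously to a compact interval, and $g^n$ has at least $\Lambda^n$ monotone pieces. We use two theorems on continuous interval maps, due to Misiurewicz and Szlenk and to Misiurewicz [13]. The entropy of a piecewise monotone map is the exponential growth rate of the number of these pieces. If the entropy is positive, there are an iterate $g^N$ and two disjoint closed intervals, labeled 0 and 1, each of which covers both under $g^N$.

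Only finitely many points meet $\{0,m,\infty\}$ within $N$ steps, and each has at most one binary itinerary. The subshifts generated by the blocks $01^{2i}$ and $01^{2i+1}$, for $i=1,2,\dots$, are pairwise disjoint and have positive entropy. One of them therefore contains none of the exceptional itineraries. The points with itineraries in that subshift, together with their first $N-1$ images under $g$, form the required set $\mathcal C$.

By expansion, a point of $\mathcal C$ is determined by its stay/jump sequence. These sequences thus form a subshift of positive entropy. Each contains infinitely many jumps, because a stay increases $s$ by at least $1+\lambda-m$.

Now let $(s_j)$ be an orbit in $\mathcal C$. Let $I_j$ be the closed interval of $\rho$-radius $r_0$ about $s_j$, where $r_0$ is less than the distance from $\mathcal C$ to $\{0,m,\infty\}$. The map $g$ sends the endpoints of $I_j$ to opposite sides of $s_{j+1}$, at distance at least $\Lambda r_0$. For large $T$ the error in Theorem 1 is smaller than the resulting margin, uniformly in $j$ and in the orbit.

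Start from the states $(w_+-K'\varepsilon s)G_{-vT}$ with $s\in I_0$. Suppose that a closed interval of these initial states gives bumps at time $jT$ whose deficits fill exactly $I_j$. By Theorem 1 they all make the prescribed move and are bumps at time $(j+1)T$. Their new deficits depend continuously on the initial state and cover $I_{j+1}$, so a closed subinterval fills exactly $I_{j+1}$. A point in the intersection of these nested intervals realizes the entire sequence. ∎

The two regimes differ in the saddle at which the contest is decided. For $k>1/2$, inhibition cannot sustain two bumps, and the old bump lingers alone at its survival threshold. It leaves the threshold and recovers at the same rate $\lambda$, which makes the return map a Möbius transformation. For $k<1/2$, the two bumps linger in a tie, which breaks at rate $1$ while the winner recovers only at rate $\lambda$. In the setting of Theorem 1, the tie breaks at time $t_*=\lambda T/(1+\lambda)+O(1)$ whichever bump wins. The transitions therefore keep a fixed phase in the rhythm even though the choice of cycles is chaotic.

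Our results are asymptotic, and we have not estimated how large $T$ must be. They require a pause between pulses, so they do not cover the constant and purely sinusoidal inputs simulated in [2]. Theorem 2 does not exclude other attractors. Theorem 3 does not exclude stable cycles of the field, at fixed $T$, whose deficits come within $o(1)$ of $m$.

Within this regime, the pulse shape and the speed enter the return map only through $\alpha_c$, $K$ and $K'$. This gives two predictions that do not depend on them. The ranges (3) for jumps of 3, 4, 5 and 6 cycles have widths in the approximate ratio $1:0.41:0.20:0.11$. In addition, lowering inhibition through $k=1/2$, with the input kept in the corresponding window, removes the silent cycle before each jump and makes the jump lengths irregular.

In summary, a homogeneous CANN without noise, delay or adaptation can choose the cycles in which it jumps. Under slow pulsed drive of nearly critical strength, it can make arbitrarily long regular jumps at stronger inhibition and chaotic ones at weaker inhibition. Whether the same division persists under sinusoidal drive at physiological gamma periods remains open.

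**References**

[1] B. E. Pfeiffer and D. J. Foster, Science **349**, 180 (2015).

[2] C. C. A. Fung and T. Fukai, *Discrete-attractor-like tracking in continuous attractor neural networks*, arXiv:1808.06889.

[3] C. C. A. Fung, K. Y. M. Wong, and S. Wu, Neural Comput. **22**, 752 (2010); arXiv:0808.2341.

[4] X. Xie and M. A. Giese, Phys. Rev. E **65**, 051904 (2002).

[5] S. E. Folias and P. C. Bressloff, SIAM J. Appl. Math. **65**, 2067 (2005).

[6] N. Parks and Z. P. Kilpatrick, *Stroboscopic motion reversals in delay-coupled neural fields*, arXiv:2601.19125.

[7] H. Wang, K. Lam, C. C. A. Fung, K. Y. M. Wong, and S. Wu, *A rich spectrum of neural field dynamics in the presence of short-term synaptic depression*, arXiv:1502.03662.

[8] Y. Park and G. B. Ermentrout, *Scalar reduction of a neural field model with spike frequency adaptation*, arXiv:1801.06168.

[9] H. G. Othmer and M. Xie, J. Math. Biol. **39**, 139 (1999).

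[10] K. Hedrick and K. Zhang, J. Math. Neurosci. **8**, 6 (2018).

[11] S.-N. Chow, X.-B. Lin, and K. Lu, J. Differential Equations **94**, 266 (1991); see also J. Prüss, G. Simonett, and R. Zacher, J. Differential Equations **246**, 3902 (2009).

[12] M. G. Cosenza and O. Alvarez-Llamoza, *Chaotic singular maps*, arXiv:0805.0452.

[13] L. Alsedà, J. Llibre, and M. Misiurewicz, *Combinatorial Dynamics and Entropy in Dimension One*, 2nd ed. (World Scientific, 2000), Chap. 4.
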